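# A Contractive LQP Method with Residual $O(\sqrt n\,N^{-3/4})$ for Lipschitz Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A method for the nonlinear complementarity problem (NCP) is contractive if no iteration increases the distance to any solution. The usual contractive prediction-correction methods guarantee a residual of order $N^{-1/2}$ after $N$ iterations. For solvable Lipschitz monotone problems in $R^n$, this paper gives a contractive interior method whose residual is $O(\sqrt n\,N^{-3/4})$ at half or more of the first $N$ iterates, for any prescribed $N$. An iteration uses two evaluations of the mapping, two explicit Logarithmic-Quadratic Proximal (LQP) steps and two projections onto a polyhedron with $O(\sqrt N)$ constraints. The exponent $3/4$ is optimal in the following sense. Suppose that contraction is certified by monotonicity and by values of the mapping whose distance from the iterates is at most a fixed multiple of the residuals. Then a larger exponent requires a constant exponential in $n$, whatever memory and correction step are used. Under an error bound with constant $\kappa$, the method halves the error in $O(n\kappa)$ iterations, and the order in $\kappa$ is optimal in the same class.

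*Mathematics subject classification:* 90C33, 65K15, 90C60

*Key words:* Complementarity problems, Logarithmic-Quadratic proximal method, Contractive methods, Iteration complexity, Lower bounds

## 1. Introduction

Given a mapping $F:R^n_+\to R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

The Logarithmic-Quadratic Proximal (LQP) method of Auslender, Teboulle and Ben-Tiba [2] is an interior version of the proximal point algorithm [14]. It is built on the distance

$$D(t,x)=\tfrac12\|t-x\|^2+\mu\sum_{j=1}^n\Big(x_j^2\log\frac{x_j}{t_j}+t_jx_j-x_j^2\Big).$$

For $x>0$ and $q\in R^n$, the minimizer $P(x,q)$ of $q^Tt+D(t,x)$ over $t>0$ has the components

$$P_j(x,q)=\tfrac12\Big((1-\mu)x_j-q_j+\sqrt{[(1-\mu)x_j-q_j]^2+4\mu x_j^2}\Big). \tag{1.2}$$

He, Liao and Yuan [10] used this formula in a prediction-correction method, whose explicit form is

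$$\tilde x^k=P(x^k,\beta_kF(x^k)),\qquad x^{k+1}=P(x^k,\tau_k\beta_kF(\tilde x^k)). \tag{1.3}$$

Like the methods in [9, 11, 15], it is *contractive* (Fejér monotone):

$$\|x^{k+1}-x^*\|\le\|x^k-x^*\|\quad\text{for every solution }x^*. \tag{1.4}$$

Such a method can be interrupted at any time without losing ground against any solution. In [10], the choice of $\tau_k$ is derived by maximizing the guaranteed gain in (1.4) over a single iteration. We ask how much a contractive method can achieve over $N$ iterations.

Let $L$ be a Lipschitz constant of $F$, and let $R$ bound the distance from $x^0$ to the solution set. We measure accuracy by the natural residual

$$\operatorname{res}(x)=\|\min\{x,F(x)/L\}\|.$$

Adding up the one-step gains shows that one of the first $N$ residuals is $O(RN^{-1/2})$. For the extragradient method the same order holds at the last iterate [3, 8], and it is sharp for a large class of stationary methods [7]. Under an error bound with constant $\kappa$, the one-step analysis halves the error in $O(\kappa^2)$ iterations [16].

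Faster methods are known if (1.4) is given up. Anchoring gives residuals of order $1/N$ [5, 20], restarting reduces $\kappa^2$ to $\kappa$ for sharp primal-dual problems [1], and the ellipsoid method applies in small dimensions [12]. Step-size schedules accelerate the extragradient method on unconstrained bilinear problems [18].

One can also keep (1.4) and project onto all the cuts found so far, as in [19]. The iterates are then self-contracted, and the length estimates of [4, 13] lead to the order $1/N$. However, the constants in these estimates grow at least exponentially with $n$. We know of no earlier contractive method with short prediction steps that improves on $N^{-1/2}$ with a constant polynomial in $n$.

In this paper we add a small memory of *loosened* cuts to a scheme of type (1.3). Under assumptions A1–A3 below, we prove the following.

1. With its parameter chosen from $n$, $R$ and $N$, the method is contractive and interior, and at least half of its first $N$ iterates have residual $O(\sqrt n\,RN^{-3/4})$ (Theorem 4.1).
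2. Under an error bound, and with the parameter chosen from $R$, it halves the error in $O(\kappa\min\{n,\kappa\})$ iterations (Theorem 4.2).
3. For every $\alpha>3/4$, a residual bound $C(n)RN^{-\alpha}$ for a contractive method with short prediction steps (Definition 5.1) needs $C(n)$ exponential in $n$. Such a method also needs $\Omega(\kappa)$ iterations to halve the error (Theorem 5.1 and Corollary 5.1).

The lower bound places no restriction on the memory of the method, or on the direction and length of its correction. It does not cover prediction steps $\beta_k$ that grow without bound, which the self-adaptive rule in [10, Section 5.1] permits.

Section 2 states the method. Section 3 proves that it is contractive and stores few cuts. The rates are derived in Section 4 and the lower bound in Section 5. Section 6 concludes.

We work under the following assumptions.

**A1.** $F$ is monotone on $R^n_+$, that is, $(x-y)^T(F(x)-F(y))\ge0$ for all $x,y\ge0$.

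**A2.** The solution set $\mathcal X^*$ of (1.1) is nonempty, and $R>0$ satisfies $\operatorname{dist}(x^0,\mathcal X^*)\le R$.

**A3.** $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\ge0$.

In Sections 2–4, $C$ denotes absolute constants.

## 2. The Proposed Method

Fix $\mu\in(0,1/20]$ and a length $\ell>0$, and put $\rho=\ell/(16n)$. The method carries a polyhedron $Z_k$ and a *checkpoint* $u$. It starts from $x^0>0$, $Z_0=R^n$ and $u=x^0$. With $\Pi_{Z_k}$ denoting the Euclidean projection onto $Z_k$, let

$$f_k(x)=\tfrac18\big(F(x)/L+x-\Pi_{Z_k}(x)\big). \tag{2.1}$$

**Prediction step:** Compute $\tilde x^k=P(x^k,f_k(x^k))$.

**Correction step:** Compute $x^{k+1}=P(x^k,f_k(\tilde x^k))$.

**Cutting step:** If $\|x^{k+1}-u\|\ge\ell$ and $\operatorname{dist}(x^{k+1},Z_k)\le\rho$, set

$$Z_{k+1}=Z_k\cap\Big\{z:\ (x^{k+1}-u)^T\Big(z-\frac{x^{k+1}+u}2\Big)\ge-\rho\|x^{k+1}-u\|\Big\} \tag{2.2}$$

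and then replace $u$ by $x^{k+1}$. Otherwise set $Z_{k+1}=Z_k$.

**Remark 1.** By (1.2), all iterates and predictors are strictly positive. Since $I-\Pi_{Z_k}$ is monotone and nonexpansive, $f_k$ is monotone and has Lipschitz constant $1/4$.

**Remark 2.** The cut in (2.2) is the bisector of two consecutive checkpoints, moved back by $\rho$. It contains the ball of radius $\rho$ about $x^{k+1}$, and hence contains $\Pi_{Z_k}(x^{k+1})$. Therefore

$$f_{k+1}(x^{k+1})=f_k(x^{k+1})\quad\text{for every }k. \tag{2.3}$$

A cut thus has no effect when it is made. It acts only if the iterates later turn back and reach it.

**Remark 3.** An iteration evaluates $F$ twice. By (2.3), it also needs only two projections onto $Z_k$, at $\tilde x^k$ and at $x^{k+1}$. These projections do not involve $F$, and our bounds count iterations, not arithmetic operations.

## 3. Contractive Property of the Generated Sequence

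For $x>0$ define

$$g(x,q)=x-P(x,q),\qquad \Phi(x,q)=\max_{t>0}\{q^T(x-t)-D(t,x)\}.$$

The function $\Phi$ is a regularized gap function in the sense of Fukushima [6], formed with the LQP distance. It is a sum over coordinates, and we use the same symbols for the scalar functions.

Since $D(\cdot,x)$ is strongly convex with modulus 1, the function $\Phi(x,\cdot)$ is convex and its gradient $g(x,\cdot)$ is nonexpansive. Hence

$$\tfrac12\|g(x,q')-g(x,q)\|^2\le\Phi(x,q')-\Phi(x,q)-g(x,q)^T(q'-q)\le\tfrac12\|q'-q\|^2. \tag{3.1}$$

Both $\Phi$ and $g$ vanish at $q=0$, so

$$\tfrac12\|g(x,q)\|^2\le\Phi(x,q)\le\tfrac12\|q\|^2. \tag{3.2}$$

**Lemma 3.1** *Let $x>0$ and $q$ be scalars, and put $t=P(x,q)$ and $g=x-t$. Then:*

(a) *$2q(y-t)\ge(1+\mu)[(t-y)^2-(x-y)^2]+(1-\mu)g^2$ for all $y\ge0$;*

(b) *$g$ has the sign of $q$, and $|g|\le|\min\{x,q\}|\le2|g|$;*

(c) *$\Phi(t,q)\le2g^2$;*

(d) *if $x'>0$ and $q(x-x')\ge0$, then $\Phi(x,q)-\Phi(x',q)\ge\frac16[g(x,q)-g(x',q)]^2$.*

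*Proof.* Part (a) is [10, Lemma 3.1], which goes back to [2].

Put $r=x/t$. The optimality condition for $t$ reads $q=(1+\mu r)g$. Together with $g<x$, this gives the sign and the first inequality in (b). If $r\le2$, then $|\min\{x,q\}|\le|q|\le1.1|g|$, and (b) and (c) follow, the latter by (3.2). If $r>2$, then $q>0$, $t<g$ and $x<2g$. This gives (b), and also $\Phi(t,q)\le qt=g(t+\mu x)\le2g^2$.

For (d), differentiate with respect to $x$ at fixed $q$:

$$g_x=\frac{\mu(r-1)^2}{1+\mu r^2}\ge0,\qquad \Phi_x=\mu t(r^2-1-2r\log r)=2\mu t\int_1^r(s-1-\log s)\,ds.$$

We have $s-1-\log s\ge(s-1)^2/(2\max\{1,s\})$ and $g=t(r-1)$. So $\Phi_x$ has the sign of $q$, and

$$|\Phi_x|\ge\frac{\mu|g|(r-1)^2}{3\max\{1,r\}}.$$

If $q<0$, this gives $-\Phi_x\ge|g|g_x/3$. Integration from $x$ up to $x'$ yields

$$\Phi(x,q)-\Phi(x',q)\ge\tfrac16\big[g(x,q)^2-g(x',q)^2\big].$$

If $q>0$, then $q-g=\mu rg>0$, so $\Phi_x\ge(q-g)g_x/3$. Integration from $x'$ up to $x$ yields

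$$\Phi(x,q)-\Phi(x',q)\ge\tfrac16\big[(q-g(x',q))^2-(q-g(x,q))^2\big].$$

In both cases (d) follows, because $A^2-B^2\ge(A-B)^2$ when $A\ge B\ge0$. The case $q=0$ is trivial. □

From now on we write

$$a^k=x^k-\tilde x^k,\qquad b^k=x^k-x^{k+1},\qquad p_k=\operatorname{dist}(\tilde x^k,Z_k).$$

Since $g(x^k,\cdot)$ is nonexpansive, Remark 1 gives

$$\|a^k-b^k\|\le\tfrac14\|a^k\|. \tag{3.3}$$

Moreover, $\operatorname{dist}(x^k,Z_k)\le p_k+\|a^k\|$. By (2.1) and Lemma 3.1(b),

$$\operatorname{res}(x^k)\le\|\min\{x^k,8f_k(x^k)\}\|+\operatorname{dist}(x^k,Z_k)\le17\|a^k\|+p_k. \tag{3.4}$$

**Lemma 3.2** *For every $y\ge0$,*

$$2f_k(\tilde x^k)^T(\tilde x^k-y)+\tfrac12\|a^k\|^2\le(1+\mu)\big(\|x^k-y\|^2-\|x^{k+1}-y\|^2\big). \tag{3.5}$$

*Proof.* Apply Lemma 3.1(a) to the prediction step with test point $x^{k+1}$, and to the correction step with test point $y$. Adding the two inequalities shows that the right side of (3.5) is at least

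$$2f_k(\tilde x^k)^T(\tilde x^k-y)+(1-\mu)\|a^k\|^2+(1+\mu)\|a^k-b^k\|^2-2\mu\|b^k\|^2-2\big(f_k(x^k)-f_k(\tilde x^k)\big)^T(a^k-b^k).$$

The last two terms together are at least $-(4\mu+\frac14)(\|a^k\|^2+\|a^k-b^k\|^2)$. Since $\mu\le1/20$, the assertion follows. □

**Theorem 3.1** *Let $z\ge0$ satisfy $F(\tilde x^j)^T(\tilde x^j-z)\ge0$ for all $j\le k$, as every $z\in\mathcal X^*$ does. Then $Z_{k+1}$ contains the ball of radius $\rho$ about $z$, and*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\tfrac15\big(\|a^k\|^2+p_k^2+\rho p_k\big). \tag{3.6}$$

*In particular, the method is well defined and contractive, and $\{x^k\}$ converges to a solution.*

*Proof.* We use induction on $k$, and so assume that $Z_k$ contains the ball. Let $w=\tilde x^k-\Pi_{Z_k}(\tilde x^k)$. If $w\ne0$, the projection inequality at the point $z+\rho w/\|w\|$ gives

$$w^T(\tilde x^k-z)\ge p_k^2+\rho p_k,$$

and this is trivial if $w=0$. Thus (3.5) with $y=z$ implies (3.6).

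The checkpoint $u$ is an earlier iterate, so $\|x^{k+1}-z\|\le\|u-z\|$. This says that the left side of the inequality in (2.2) is nonnegative. Hence a new cut also contains the ball.

Summing (3.6) for the solution nearest to $x^0$ gives

$$\sum_{k\ge0}\big(\|a^k\|^2+p_k^2+\rho p_k\big)\le5R^2. \tag{3.7}$$

By (3.4), $\operatorname{res}(x^k)\to0$. Every cluster point is therefore a solution, and (3.6) makes it the limit. □

The next lemma is the only place in the upper bounds where the dimension of the space is used. Its trace argument is that of Welch [17].

**Lemma 3.3** *The method makes at most $16nR^2/\ell^2$ cuts.*

*Proof.* Let $u^0=x^0,u^1,\dots,u^M$ be the first $M+1$ checkpoints. Put $d^i=u^{i+1}-u^i$ and $\Lambda=\sum_{i<M}\|d^i\|$, so that $\Lambda\ge M\ell$. For $i<k\le M$ define

$$S_{ik}=(d^i)^T\Big(u^k-\frac{u^i+u^{i+1}}2\Big)+2\rho\|d^i\|.$$

Then $S_{i,i+1}\ge\frac12\|d^i\|^2$. Also $S_{ik}\ge0$ in general, because a checkpoint lies within $\rho$ of all earlier cuts.

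The first term of $S_{ik}$ equals $\frac12(\|u^i-u^k\|^2-\|u^{i+1}-u^k\|^2)$. It telescopes, and by Theorem 3.1,

$$\sum_{i<k}S_{ik}\le\tfrac12\|u^0-u^k\|^2+2\rho\Lambda\le2R^2+2\rho\Lambda.$$

For $i<k<M$ we have $|(d^i)^Td^k|=|S_{i,k+1}-S_{ik}|\le S_{i,k+1}+S_{ik}$. Consequently

$$\sum_{i,k<M}|(d^i)^Td^k|\le2\sum_{k<M}\Big(\sum_{i\le k}S_{i,k+1}+\sum_{i<k}S_{ik}\Big)\le8M(R^2+\rho\Lambda).$$

The symmetric $n\times n$ matrix $Q=\sum_id^i(d^i)^T/\|d^i\|$ has trace $\Lambda$, and $\operatorname{tr}Q^2\le\sum_{i,k}|(d^i)^Td^k|$. Since $(\operatorname{tr}Q)^2\le n\operatorname{tr}Q^2$,

$$\Lambda^2\le8nMR^2+\tfrac12M\ell\Lambda\le8nMR^2+\tfrac12\Lambda^2.$$

Hence $M^2\ell^2\le\Lambda^2\le16nMR^2$. □

## 4. Convergence Rate of the Proposed Method

Lemma 3.3 limits how often the iterates can travel a distance $\ell$. We now show that they must slow down when they do not. The quantity that decreases is

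$$V_k=\Phi(x^k,f_k(x^k)).$$

It plays the part for LQP steps that the tangent residual plays for Euclidean projections in [3].

**Lemma 4.1** *For every $k$,*

$$V_k-V_{k+1}\ge\tfrac1{24}\|a^{k+1}-a^k\|^2,\qquad \tfrac12\|a^k\|^2\le V_k,\qquad V_{k+1}\le7\|a^k\|^2. \tag{4.1}$$

*Proof.* Write $x,x^+,a,b,a^+$ for $x^k,x^{k+1},a^k,b^k,a^{k+1}$. Let $q,\tilde q,q^+$ be the values of $f_k$ at $x,\tilde x^k,x^+$, and put $\delta=q^+-\tilde q$. Then

$$a=g(x,q),\qquad b=g(x,\tilde q),\qquad \|\delta\|\le\tfrac14\|a-b\|.$$

By (2.3), we also have $a^+=g(x^+,q^+)$ and $V_{k+1}=\Phi(x^+,q^+)$.

Use the two sides of (3.1) with base point $\tilde q$. Since $b^T(q-q^+)\ge0$ by monotonicity,

$$\Phi(x,q)-\Phi(x,q^+)\ge\tfrac12\|a-b\|^2-\tfrac12\|\delta\|^2. \tag{4.2}$$

Let $w=g(x,q^+)$. We claim that

$$\Phi(x,q^+)-\Phi(x^+,q^+)\ge\tfrac16\|w-a^+\|^2-\tfrac23\|\delta\|^2. \tag{4.3}$$

For a coordinate with $q_j^+b_j\ge0$, this follows from Lemma 3.1(d). For any other coordinate, $q_j^+$ and $\tilde q_j$ have opposite signs, so $|q_j^+|\le|\delta_j|$. Its contribution to the left side is then at least $-\delta_j^2/2$, by (3.2). Also $|w_j-a_j^+|\le|\delta_j|$, since both numbers lie between $0$ and $q_j^+$. This proves (4.3).

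From $\|w-b\|\le\|\delta\|$ we get $\|w-a^+\|^2\ge\frac12\|b-a^+\|^2-\|\delta\|^2$. Adding (4.2) and (4.3) now gives

$$V_k-V_{k+1}\ge\tfrac12\|a-b\|^2+\tfrac1{12}\|b-a^+\|^2-\tfrac43\|\delta\|^2\ge\tfrac1{12}\big(\|a-b\|^2+\|b-a^+\|^2\big).$$

This implies the first inequality in (4.1). The second is (3.2). For the third, (3.1), (3.2), Lemma 3.1(c) and (3.3) give

$$\Phi(x^+,q^+)\le2\Phi(x^+,\tilde q)+\|\delta\|^2\le4\|b\|^2+\|\delta\|^2\le7\|a\|^2.\qquad\square$$

**Lemma 4.2** *For all $k\ge0$ and $s\ge1$, at least one of the following holds:*

$$\|x^{k+s}-x^k\|\ge\frac s3\|a^k\|,\qquad V_k-V_{k+s}\ge\frac{\|a^k\|^2}{384\,s}.$$

*Proof.* Suppose that the second inequality fails. For $k\le j<k+s$, Lemma 4.1 and the Cauchy–Schwarz inequality give

$$\|a^j-a^k\|^2\le24s(V_k-V_{k+s})\le\tfrac1{16}\|a^k\|^2.$$

By (3.3), it follows that $\|b^j-a^k\|\le\frac9{16}\|a^k\|$. Since $x^k-x^{k+s}=\sum_jb^j$, the first inequality holds. □

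We can now prove the main result.

**Theorem 4.1** *Assume A1–A3. For every $\ell>0$ and $\varepsilon>0$,*

$$\#\{k\ge0:\ \operatorname{res}(x^k)>\varepsilon\}\le C\Big(\frac{\ell^2}{\varepsilon^2}+\frac{nR^2}{\ell\varepsilon}\Big). \tag{4.4}$$

*In particular, let $N\ge1$ and $\ell=\sqrt n\,RN^{-1/4}$. Then at most $16\sqrt N$ cuts are made, and at least half of the iterates $x^0,\dots,x^{N-1}$ satisfy*

$$\operatorname{res}(x^k)\le C\,\frac{\sqrt n\,R}{N^{3/4}}. \tag{4.5}$$

*Proof.* For $v>0$ let $I_v=\{k:\ v<\|a^k\|\le2v\}$. We first show that

$$\#I_v\le C\Big(\frac{\ell^2}{v^2}+\frac{nR^2}{\ell v}\Big). \tag{4.6}$$

If $v>\rho$, then (3.7) gives $\#I_v\le5R^2/(\rho v)$, which suffices. So let $v\le\rho$, and put $s=\lceil6\ell/v\rceil\le7\ell/v$.

Call an index $k$ *exceptional* if $\operatorname{dist}(x^k,Z_k)>\rho$. By (3.7), the number $X$ of exceptional indices satisfies

$$X\le10R^2/\rho^2. \tag{4.7}$$

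If $k$ is not exceptional, the cutting rule ensures that $x^k$ is at distance less than $\ell$ from the checkpoint in force at iteration $k$.

Assume that $I_v$ is nonempty, and let $k_0$ be its first element. Remove from $I_v$:

- the index $k_0$;
- every $k$ such that $k$ or $k+s$ is exceptional;
- every $k$ such that the checkpoint changes between iterations $k$ and $k+s$.

If $M$ is the number of cuts, this removes at most $1+2X+Ms$ indices.

Each remaining $k$ satisfies $\|x^{k+s}-x^k\|<2\ell\le sv/3$. By Lemma 4.2, it therefore satisfies $V_k-V_{k+s}\ge v^2/(384s)$. On the other hand, Lemma 4.1 gives

$$\sum_{k>k_0}(V_k-V_{k+s})\le sV_{k_0+1}\le28sv^2.$$

Thus $\#I_v\le1+2X+Ms+28\cdot384\,s^2$. Now (4.7), Lemma 3.3 and $v\le\rho$ give (4.6).

If $\operatorname{res}(x^k)>\varepsilon$, then (3.4) shows that $p_k>\varepsilon/2$ or $\|a^k\|>\varepsilon/34$. By (3.7), the first case occurs at most $10R^2/(\rho\varepsilon)$ times. The second case is counted by summing (4.6) over $v=2^j\varepsilon/34$, $j\ge0$. This proves (4.4).

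Finally, take $\ell=\sqrt n\,RN^{-1/4}$ and $\varepsilon=K\sqrt n\,RN^{-3/4}$. The right side of (4.4) becomes $CN(K^{-2}+K^{-1})$, which is at most $N/2$ for a large absolute constant $K$. The number of cuts is bounded by Lemma 3.3. □

**Remark 4.** The exponent does not depend on knowing $R$. If $\ell$ is computed from a guess $\hat R$, then (4.4) gives (4.5) with $\hat R+R^2/\hat R$ in place of $R$. For every $\ell$, (3.4) and (3.7) also give the usual bound $CRN^{-1/2}$ for the best of $N$ iterates.

**Remark 5.** If the cutting step is omitted, the method is (1.3) with $\tau_k=1$ and $\beta_k=1/(8L)$. Lemma 4.1 gives $\|a^k\|^2\le14\|a^j\|^2$ for $j<k$. So this explicit interior method satisfies $\operatorname{res}(x^k)\le CR/\sqrt k$ at every iterate $k\ge1$.

The same cuts improve the linear rate under an error bound. The solution need not be unique.

**Theorem 4.2** *Assume A1–A3, and suppose that for some $\kappa\ge1$,*

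$$\operatorname{dist}(x,\mathcal X^*)\le\kappa\operatorname{res}(x)\quad\text{whenever }x\ge0\text{ and }\operatorname{dist}(x,\mathcal X^*)\le4R. \tag{4.8}$$

*If $\ell=R/1000$, then $O(n)$ cuts are made, and*

$$\operatorname{dist}(x^N,\mathcal X^*)\le R/2\quad\text{for all }N\ge C\kappa\min\{n,\kappa\}.$$

*Proof.* Lemma 3.3 bounds the number of cuts. Suppose that $\operatorname{dist}(x^N,\mathcal X^*)>R/2$. By contraction the same holds for all earlier iterates, so their residuals exceed $R/(2\kappa)$. Then (3.4) and (3.7) give $N\le C\kappa^2$. It remains to show that $N\le Cn\kappa$ when $n\le\kappa$.

Split $0,\dots,N$ into blocks of $s=4\lceil\kappa\rceil$ consecutive indices, and ignore a final incomplete block. Call a block *quiet* if all of the following hold in it:

- the checkpoint does not change;
- $\sum p_j\le\ell$, and $\|a^j\|\le\ell$ for each $j$;
- at most $s/1000$ indices are exceptional.

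By Lemma 3.3, (3.7) and (4.7), the number of blocks that are not quiet is at most $C(n+n^2/s)\le Cn$. So it suffices to show that no block is quiet.

Suppose that one is, and let $k$ and $k'$ be its first and last nonexceptional indices. Then $k'-k\ge s/2\ge2\kappa$ and $\|x^{k'}-x^k\|\le2\ell$. Let $x^*$ be the solution nearest to $x^0$. All iterates lie within $R$ of $x^*$, and by (3.7) all predictors lie within $4R$ of it.

Let $\bar x$ be the mean of $\tilde x^k,\dots,\tilde x^{k'-1}$. Treating exceptional and other indices separately, we find

$$\|\bar x-x^k\|\le\ell+2\ell+\tfrac2{1000}\cdot2R=7\ell.$$

Let $y$ solve the strongly monotone NCP with mapping $y\mapsto\kappa F(y)/L+y-\bar x$, and put $r=\|\bar x-y\|$. Resolvents are nonexpansive, so $\|y-x^*\|\le4R$. The definition of $y$ also gives

$$F(y)^T(\bar x-y)/L\ge r^2/\kappa,\qquad\operatorname{res}(y)\le r/\kappa.$$

Hence $\operatorname{dist}(y,\mathcal X^*)\le r$ by (4.8).

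Sum (3.5) over $k\le j<k'$ and use the monotonicity of $F$. This gives

$$\frac{k'-k}{4L}F(y)^T(\bar x-y)\le(1+\mu)\big(\|x^k-y\|^2-\|x^{k'}-y\|^2\big)+\tfrac14\sum_jp_j\|\tilde x^j-y\|\le23\ell R.$$

So $r^2\le46\ell R$, and

$$\operatorname{dist}(x^k,\mathcal X^*)\le7\ell+2\sqrt{46\ell R}<R/2.$$

This is a contradiction. □

After each such stage, discard the cuts and restart from the current iterate with $R$ halved. The combined sequence is contractive, and it reaches an error $\varepsilon\le R/2$ in $O(n\kappa\log(R/\varepsilon))$ iterations.

## 5. Optimality of the Exponent and Worst-Case Examples

### 5.1 The class of methods

The proofs of (1.4) for prediction-correction methods use only monotonicity and the values of $F$ at the trial points. They are therefore valid for every monotone mapping with the same values there. We take this property as the definition of the class.

**Definition 5.1** *Let $B\ge1$. For a sequence $\{x^k\}\subset R^n_+$, put*

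$$U_k=\bigcup_{j\le k}\Big\{y\ge0:\ \|y-x^j\|\le B\max_{i\le j}\operatorname{res}(x^i)\Big\}.$$

*The sequence is $B$-contractive for $F$ if, for each $k$, we have $\|x^{k+1}-z\|\le\|x^k-z\|$ whenever $z$ solves the NCP of a continuous monotone mapping that agrees with $F$ on $U_k$.*

A method in this class may use any number of trial points in $U_k$, store all of them, and correct in any way it likes.

The method (1.3) of [10] is $B$-contractive as long as $\beta_k\le B/L$, since Lemma 3.1(b) then gives $\|\tilde x^k-x^k\|\le B\operatorname{res}(x^k)$. The method of Section 2 is $4$-contractive. This follows from Theorem 3.1, because Lemmas 4.1 and 3.1(b) give $\|a^k\|\le4\|a^0\|\le4\operatorname{res}(x^0)$.

**Theorem 5.1** *Let $\gamma\in(0,1)$ and $B\ge1$. There is $c=c(\gamma,B)>0$ with the following property. For all $n\ge2$, $N\ge1$ and $L,R>0$, there are a skew-symmetric matrix $A$ with $\|A\|\le L$, and points $x^0,x^*>0$ with $\|x^0-x^*\|=R$, such that every $B$-contractive sequence for $F(x)=A(x-x^*)$ starting at $x^0$ satisfies*

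$$\operatorname{res}(x^k)\ge\frac{cR}N\min\big\{e^{cn},\,N^{(1-\gamma)/4}\big\}\quad\text{and}\quad\|x^k-x^*\|\ge\tfrac9{10}R\qquad(0\le k\le N).$$

### 5.2 The examples

The examples consist of plane rotations with geometrically decreasing frequencies. The fastest rotations carry most of the residual. The slower ones keep the iterates moving away from all old cuts, so that these cuts are of no help.

Given $h,\theta>0$ and an integer $m\ge0$, put

$$\omega_j=\theta e^{-hj},\qquad r_j=e^{(1+\gamma)hj/2}\qquad(0\le j\le m).$$

For $\tau\ge0$ write $\bar\tau=\min\{\tau,1/\theta\}$.

**Lemma 5.1** *There are $h,c_0,c_1\in(0,1)$, depending only on $\gamma$, such that for all $\theta$ and $m$,*

$$\sum_{j=0}^m\omega_jr_j^2\sin(\omega_j\tau)\ge c_0\theta^2\bar\tau\qquad(0\le\tau\le c_1/\omega_m). \tag{5.1}$$

*Proof.* If $\theta\tau\le1$, all terms are nonnegative and the first is at least $\theta^2\tau/2$.

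Let $\theta\tau>1$. With $U=\log(\theta\tau)$ and $w(u)=e^{-\gamma u}\sin(e^u)$, the sum equals

$$\theta(\theta\tau)^\gamma\sum_{j=0}^mw(U-hj).$$

Since $s^{-1-\gamma}$ is strictly decreasing, there is $J>0$ such that

$$\int_{-\infty}^Uw(u)\,du=\int_0^{e^U}s^{-1-\gamma}\sin s\,ds\ge3J\quad\text{for all }U\ge0.$$

Choose $c_1$ so that $\int_{-\infty}^{\log c_1}|w|\le J$.

The function $w$ is continuous, and $|w(u)|\le\min\{e^{-\gamma u},e^{(1-\gamma)u}\}$. Hence, for small $h$, the Riemann sum $h\sum_{j=0}^mw(U-hj)$ differs from $\int_{U-hm}^Uw$ by at most $J$, uniformly in $U$ and $m$. Since $U-hm\le\log c_1$, this Riemann sum is at least $J$. So $c_0=\min\{J,1/2\}$ works. □

We fix the following constants, which depend only on $\gamma$ and $B$:

$$C_1=(1-e^{-(1-\gamma)h})^{-1/2},\qquad b_0=2BC_1,\qquad\eta=\frac{c_0}{32C_1^2},\qquad C_2=\Big(2+\frac{32C_1}{c_0}\Big)b_0.$$

Choose $c_2>0$ with $2C_2c_2\le\min\{c_1,\eta\}$. Let $m$ be the largest integer with $2(m+1)\le n$ and $e^{hm}\le\sqrt N$, and set

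$$\theta=c_2e^{hm}/N,\qquad T=2C_2N.$$

These choices give

$$\sum_j\omega_j^2r_j^2\le C_1^2\theta^2,\qquad\omega_mT\le c_1,\qquad\theta^2C_2T<\eta^2,\qquad b_0\theta\le C_2\theta\le\tfrac14. \tag{5.2}$$

Identify the first $2(m+1)$ coordinates of $R^n$ with $\mathbb C^{m+1}$. Define

$$(A\xi)_j=-\mathrm i\,\omega_j\xi_j,\qquad\xi_j^0=r_j,$$

and let $A$ and $\xi^0$ be zero in the remaining coordinates. By scaling, we may assume $L=1$ and $R=\|\xi^0\|$. We take $x^*=t\mathbf 1$ and $x^0=x^*+\xi^0$, where $\mathbf 1=(1,\dots,1)^T$ and $t$ is large.

A $B$-contractive sequence stays within $R$ of $x^*$. For large $t$, its residuals are therefore $\|A(x^k-x^*)\|$. We call $(\xi^0,\dots,\xi^N)$ a *limit sequence* if it is a limit of $(x^k-x^*)_{k\le N}$ for $B$-contractive sequences, along some sequence $t\to\infty$. For a limit sequence, let $\hat U_k$ be the union over $l\le k$ of the closed balls about $\xi^l$ of radius $B\max_{i\le l}\|A\xi^i\|$.

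**Lemma 5.2** *A limit sequence satisfies $\|\xi^{k+1}\|\le\|\xi^k\|$. If there is a vector $z$ with*

$$z^TAy<0\quad\text{for all }y\in\hat U_k, \tag{5.3}$$

*then $\xi^{k+1}-\xi^k$ is a finite nonnegative combination of vectors $-Ay$ with $y\in\hat U_k$.*

*Proof.* The first assertion is contraction towards $x^*$.

Let $z$ satisfy (5.3), and put $w=-Az$. Then $w^Ty=z^TAy$ and $w^Tz=0$. By compactness, there is $\delta>0$ such that $w^Ty\le-\delta$ on $U_k-x^*$ for all large $t$ in the chosen sequence. Consider

$$G(x)=F(x)+\delta^{-1}\max\{w^T(x-x^*)+\delta,\,0\}\,w.$$

This mapping is continuous and monotone, and it agrees with $F$ on $U_k$. It vanishes at $x^*+z$, which is positive for large $t$. Definition 5.1 therefore gives $\|\xi^{k+1}-z\|\le\|\xi^k-z\|$ in the limit.

Applying this to large multiples of $z$, we get $z^T(\xi^{k+1}-\xi^k)\ge0$. By continuity, the same holds for every $z$ with $z^TAy\le0$ on $\hat U_k$. The convex cone generated by the compact set $-A\hat U_k$ is closed, because (5.3) keeps $0$ out of its convex hull. The assertion now follows from the bipolar theorem. □

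**Lemma 5.3** *Every limit sequence satisfies $\big||\xi_j^k|-r_j\big|\le\eta^2r_j$ for all $j\le m$ and $k\le N$.*

*Proof.* We turn the sequence into a path, one step at a time, and show that the path stays close to the rotation $r_je^{\mathrm i\omega_j\sigma}$.

*The path.* Suppose that step $k$ has a representation

$$\xi^{k+1}-\xi^k=-\sum_\nu\lambda_\nu Ay^\nu,\qquad\lambda_\nu\ge0,\quad y^\nu\in\hat U_k.$$

Starting from $\sigma_0=0$, put $\sigma_{k+1}=\sigma_k+\sum_\nu\lambda_\nu$, and join $\xi^k$ to $\xi^{k+1}$ linearly over $[\sigma_k,\sigma_{k+1}]$. On this interval, let $\mathbb E$ denote the average over $\nu$ with weights proportional to $\lambda_\nu$. If $y^\nu$ is taken from the ball about $\xi^l$, its *lag* at time $\sigma$ is $\tau=\sigma-\sigma_l$. The path $\xi(\sigma)$ then satisfies

$$\xi_j'(\sigma)=\mathrm i\,\omega_j\,\mathbb E\big[\xi_j(\sigma-\tau)+\zeta_j\big],\qquad\tau\ge\sigma-\sigma_k, \tag{5.4}$$

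where $\zeta=y^\nu-\xi^l$. Define

$$Y_j(\sigma)=e^{-\mathrm i\omega_j\sigma}\xi_j(\sigma),\qquad W(\sigma)=\int_0^\sigma(4\,\mathbb E\bar\tau+b_0),$$

and put $W=0$ for negative arguments.

We prove by induction on $k$ that the path exists up to $\sigma_k$, that $\sigma_k<T$ and $\theta^2W(\sigma_k)<\eta^2$, and that $|Y_j-r_j|\le\eta^2r_j$ on $[0,\sigma_k]$. This is clear for $k=0$. Assume it for some $k<N$.

By (5.2), the balls in $\hat U_k$ have radius at most $b_0\theta\le1/4$. Since $\omega_mT\le1$ and $r_m\ge1$, every $y\in\hat U_k$ satisfies

$$\operatorname{Re}y_m\ge r_m(\cos1-\eta^2)-\tfrac14>0.$$

So (5.3) holds for the vector $z$ with $z_m=\mathrm i$ and all other components zero. By Lemma 5.2, the path extends to $\sigma_{k+1}$.

Let $\sigma^*\le\sigma_{k+1}$ be maximal with $\sigma^*\le T$ and $\theta^2W(\sigma^*)\le\eta^2$. The estimates below are on $[0,\sigma^*]$.

*Deviation from the rotation.* As long as $|\xi_j|\le2r_j$, (5.4) gives $|\xi_j'|\le3\theta r_j$. Hence $|\xi_j(\sigma-\tau)-\xi_j(\sigma)|\le4\theta r_j\bar\tau$. Inserting this into (5.4), we obtain

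$$|Y_j'|\le\theta\omega_jr_jW'. \tag{5.5}$$

It follows that

$$|Y_j-r_j|\le\theta\omega_jr_jW\le\eta^2r_j\,\omega_j/\theta\le\eta^2r_j. \tag{5.6}$$

By continuity, the condition $|\xi_j|\le2r_j$ never fails. So (5.5) and (5.6) hold on all of $[0,\sigma^*]$.

*The cost of a lag.* In $\operatorname{Re}\sum_j\xi_j'\overline{\xi_j}$, replace $Y_j(\sigma-\tau)$ by $Y_j(\sigma)$ and drop $\zeta$. Bounding the two errors by (5.5) and (5.2) gives

$$\tfrac12(\|\xi\|^2)'\ge\mathbb E\Big[\sum_j\omega_j|Y_j(\sigma)|^2\sin(\omega_j\tau)-2C_1^2\theta^3\big(W(\sigma)-W(\sigma-\tau)\big)\Big]-2b_0C_1\theta^2.$$

We have $|\sin(\omega_j\tau)|\le\theta\bar\tau$. So by (5.1) and (5.6), the sum over $j$ is at least $(c_0-3C_1^2\eta^2)\theta^2\bar\tau$. Moreover,

$$\theta\big(W(\sigma)-W(\sigma-\tau)\big)\le\eta\bar\tau+\theta\big(W(\sigma)-W(\sigma-\eta/\theta)\big). \tag{5.7}$$

Indeed, the first term on the right suffices when $\tau\ge\eta/\theta$, because $\theta W\le\eta^2/\theta$. The second term suffices otherwise.

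The integral of the last term of (5.7) over $[0,\sigma^*]$ is at most $\eta W(\sigma^*)$. Also $\|\xi(\sigma^*)\|\le\|\xi^0\|$, by Lemma 5.2 and convexity. Integrating and dividing by $\theta^2$, we get

$$0\ge\frac{c_0}2\cdot\frac{W(\sigma^*)-b_0\sigma^*}4-\frac{c_0}{16}W(\sigma^*)-2b_0C_1\sigma^*.$$

This is equivalent to

$$W(\sigma^*)\le C_2\sigma^*. \tag{5.8}$$

*The number of steps.* By (5.4) and $C_2\le1/\theta$, we have $\bar\tau\ge C_2$ except during the first $C_2$ units of time of each step. Therefore

$$W(\sigma^*)\ge4C_2(\sigma^*-NC_2).$$

Together with (5.8), this gives $\sigma^*\le\frac43C_2N<T$. From (5.8) and (5.2) we also get $\theta^2W(\sigma^*)<\eta^2$. Both inequalities are strict, so $\sigma^*=\sigma_{k+1}$, and the induction is complete. □

*Proof of Theorem 5.1.* By Lemma 5.3 and compactness, if $t$ is large enough, every $B$-contractive sequence satisfies

$$|(x^k-x^*)_j|\ge\tfrac9{10}r_j\qquad(j\le m,\ k\le N).$$

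Hence $\|x^k-x^*\|\ge\frac9{10}R$ and $\operatorname{res}(x^k)\ge\frac9{10}\theta$. Since $R\le(1-e^{-h})^{-1/2}e^{(1+\gamma)hm/2}$, we obtain

$$\frac{\operatorname{res}(x^k)}R\ge\frac{9c_2(1-e^{-h})^{1/2}}{10N}\,e^{(1-\gamma)hm/2}.$$

The choice of $m$ gives $e^{hm}\ge\min\{e^{h(n-3)/2},\,e^{-h}\sqrt N\}$, and the theorem follows. □

**Corollary 5.1** *Fix $B\ge1$. Consider a method that generates $B$-contractive sequences on all problems satisfying A1–A3. The method may depend on $n$, $N$, $L$, $R$ and $\kappa$.*

(a) *Suppose that it always achieves $\min_{k\le N}\operatorname{res}(x^k)\le C(n)RN^{-\alpha}$ for some $\alpha>3/4$. Then $C(n)\ge c'e^{c'n}$ for all $n\ge2$, with $c'>0$ independent of $n$.*

(b) *For large $\kappa$, it needs $\Omega(\kappa)$ iterations to halve the error on some problem with $n=2$ that satisfies (4.8).*

*Proof.* For (a), choose $\gamma\in(0,1)$ with $(3+\gamma)/4<\alpha$, and apply Theorem 5.1 with $N=\lfloor e^{cn}\rfloor$. This gives $C(n)\ge cN^{\alpha-(3+\gamma)/4}$.

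For (b), take the example with $n=2$ and $N=\lfloor c_2\kappa\rfloor$. Then $m=0$ and $\theta=c_2/N\ge1/\kappa$. The solution set is convex and $x^*$ is an isolated point of it, so $\mathcal X^*=\{x^*\}$. For large $t$, we have $\operatorname{res}(x)=\theta\|x-x^*\|$ within distance $4R$ of $x^*$, so (4.8) holds. By Theorem 5.1, the error after $N$ iterations is still at least $9R/10$. □

## 6. Conclusion

For Lipschitz monotone NCP, contraction does not confine a prediction-correction method to the residual order $N^{-1/2}$. A memory of $O(\sqrt N)$ loosened cuts gives the order $\sqrt n\,N^{-3/4}$, which is better once $N$ is large compared with $n^2$. Under an error bound, the same device gives $O(n\kappa)$ iterations per halving of the error, against the usual $O(\kappa^2)$. Among $B$-contractive methods, a larger exponent of $N$ costs a factor exponential in $n$, and the linear dependence on $\kappa$ cannot be improved.

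We have not determined whether the factors $\sqrt n$ and $n$ are best possible, or what can be gained when $\beta_k$ is allowed to grow without bound. Our constants are not optimized, and the method has not been tested numerically.

## References

[1] D. Applegate, O. Hinder, H. Lu and M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, *Math. Programming*, **201** (2023), 133-184.

[2] A. Auslender, M. Teboulle and S. Ben-Tiba, A logarithmic-quadratic proximal method for variational inequalities, *Comput. Optim. Appl.*, **12** (1999), 31-40.

[3] Y. Cai, A. Oikonomou and W. Zheng, Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities, arXiv:2204.09228, 2022.

[4] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.*, **25** (2015), 1211-1239.

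[5] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, arXiv:2002.08872, 2020.

[6] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Programming*, **53** (1992), 99-110.

[7] N. Golowich, S. Pattathil and C. Daskalakis, Tight last-iterate convergence rates for no-regret learning in multi-player games, arXiv:2010.13724, 2020.

[8] E. Gorbunov, N. Loizou and G. Gidel, Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity, arXiv:2110.04261, 2021.

[9] B. S. He and L.-Z. Liao, Improvements of some projection methods for monotone nonlinear variational inequalities, *J. Optim. Theory Appl.*, **112** (2002), 111-128.

[10] B. S. He, L.-Z. Liao and X. M. Yuan, A LQP based interior prediction-correction method for nonlinear complementarity problems, *J. Comput. Math.*, **24** (2006), 33-44.

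[11] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekonomika i Matematicheskie Metody*, **12** (1976), 747-756.

[12] H.-J. Lüthi, On the solution of variational inequalities by the ellipsoid method, *Math. Oper. Res.*, **10** (1985), 515-522.

[13] P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata*, **38** (1991), 211-227.

[14] R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, **14** (1976), 877-898.

[15] M. V. Solodov and B. F. Svaiter, A new projection method for variational inequality problems, *SIAM J. Control Optim.*, **37** (1999), 765-776.

[16] P. Tseng, On linear convergence of iterative methods for the variational inequality problem, *J. Comput. Appl. Math.*, **60** (1995), 237-252.

[17] L. R. Welch, Lower bounds on the maximum cross correlation of signals, *IEEE Trans. Inform. Theory*, **20** (1974), 397-399.

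[18] Y. Wu, W. Zheng, Y. Cai and H. Luo, Accelerating min-max optimization via power-law stepsizes, arXiv:2606.01764, 2026.

[19] M. Ye and Y. He, A double projection method for solving variational inequalities without monotonicity, *Comput. Optim. Appl.*, **60** (2015), 141-150.

[20] T. Yoon and E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, *Proceedings of the 38th International Conference on Machine Learning*, 2021.
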